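# Conservative truncation decides the number of factors under cumulative shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-complete factorizations are fitted with more columns than needed, on the understanding that the prior switches off the surplus and the truncation level $H$ affects only computing time. We show that this fails for the cumulative shrinkage process with positive spike $\theta_\infty$, and we identify what the posterior does instead. Consider a Gaussian factor model for $n$ observations of $p$ standardized variables, with $H$ large. If the spike is small, the posterior of the number of factors concentrates on the number of principal components that explain more than a fraction $H\theta_\infty/\min(n,p)$ of the total variance. The Kaiser–Guttman rule is a special case, and changing $H$ alone can produce any answer between zero and the true dimension. If the spike and $\min(n,p)$ are fixed, the posterior converges to an explicit Poisson law that does not depend on the data. This covers the recommended bound $H=p+1$ when $p\to\infty$. Both results hold for deterministic data, with unknown and unequal residual variances.

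*Some key words:* Condensation; Factor analysis; Kaiser–Guttman rule; Spike and slab; Truncation

## 1. Introduction

A common way to learn the dimension of a factorization is to include too many components and let an increasing shrinkage prior remove the redundant ones (Bhattacharya and Dunson, 2011). The cumulative shrinkage process of Legramanti et al. (2020) is a popular choice, because it labels each component as active or inactive and so yields a posterior for the dimension. See Kowal and Canale (2023) and Frühwirth-Schnatter (2023) for extensions, and Grushanina (2023) for a review. In practice it is used in the following truncated form.

**Definition 1** (Legramanti et al., 2020). *Let $v_1,\dots,v_{H-1}$ be independent $\mathrm{Beta}(1,\alpha)$ variables and let $v_H=1$. Given these, draw independently for $h=1,\dots,H$*
$$c_h\sim\mathrm{Bern}\Big\{\prod_{l\le h}(1-v_l)\Big\},\qquad(\theta_h\mid c_h)\sim c_hP_0+(1-c_h)\delta_{\theta_\infty},\tag{1}$$
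*where $P_0=\mathrm{InvGa}(a,b)$ and $\theta_\infty>0$. The number of active components is $H^*=\sum_hc_h$.*

Here $\theta_h$ is the variance of the $h$th column of loadings. Legramanti et al. (2020) recommend a positive spike and a conservative $H$, up to $p+1$ for $p$ variables. They support this with a prior truncation bound, and they reduce $H$ adaptively to save computation. Their bound controls the largest discarded variance. The likelihood, however, responds to the sum of the variances, to which the inactive columns contribute about
$$\tau=H\theta_\infty .$$
This raises a question that seems not to have been asked: what happens to the posterior of $H^*$ when the truncation is made more conservative?

Existing theory does not answer it. Kowal and Canale (2023) study rank selection in a normal means model. Ohn and Kim (2022) and Ohn et al. (2024) prove consistency for the number of sparse factors under priors whose inactive columns are exactly zero. Ma and Liu (2022) show that the prior can dominate the scale of the loadings when $p$ is large, for a fixed number of columns. Schiavon and Canale (2020) document sensitivity to the threshold used to discard columns.

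We find that the inactive columns jointly absorb every direction with variance below $\tau$, and that each direction above $\tau$ receives exactly one active column. Section 2 proves this without reference to a likelihood. Section 3 derives the posterior limits in Gaussian factor models, and §4 examines the default hyper-parameters. Proofs are in the Appendix.

## 2. General properties of the over-complete process

Throughout, $\alpha,a,b$ are fixed. Write $q_k=\mathrm{pr}(H^*=k)$. The untruncated count is Poisson, by the known link with the Indian buffet process (Teh et al., 2007; Kowal and Canale, 2023). We need the following version under truncation.

**Proposition 1.** *The variable $H^*$ is stochastically smaller than a $\mathrm{Poisson}(\alpha)$ variable, and is within total variation distance $\alpha\{\alpha/(1+\alpha)\}^{H-1}$ of it. Moreover, $kq_k\le\alpha q_{k-1}$ for $1\le k<H$.*

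Let $F$ be an $m\times H$ matrix, $m\le H$, with conditionally independent columns $(f_h\mid\theta_h)\sim N_m(0,\theta_hI)$. Let $W=FF^{\rm T}$ have eigenvalues $w_1\ge\dots\ge w_m$. When the data depend on $F$ only through $W$, the posterior of $H^*$ is a mixture of the laws $\mathrm{pr}(H^*\in\cdot\mid W)$. This is so for factor models with Gaussian scores, whatever the distribution of the responses.

Let $g_0$ and $g_1$ be the densities of an inactive and of an active column. Then $g_1(f)/g_0(f)=\psi(\|f\|^2)$, where
$$\psi(t)=\frac{\rho_m\,e^{t/(2\theta_\infty)}}{\{1+t/(2b)\}^{a+m/2}},\qquad\rho_d=\int\Big(\frac{\theta_\infty}{\vartheta}\Big)^{d/2}P_0(d\vartheta)=\frac{\Gamma(a+d/2)}{\Gamma(a)}\Big(\frac{\theta_\infty}b\Big)^{d/2}.$$
If all columns are inactive, then given $W$ we have $F=W^{1/2}U$, with $U=(u_1,\dots,u_H)$ uniform on the $m\times H$ matrices with orthonormal rows. Hence
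$$\mathrm{pr}(H^*=k\mid W)\propto q_kZ_k,\qquad Z_k=E\prod_{h\le k}\psi(u_h^{\rm T}Wu_h).\tag{2}$$

**Theorem 1.** *Fix an integer $r\ge0$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on $(r,\delta,\alpha,a,b)$, such that the following hold for all $m>r$, $H\ge Cm$ and positive definite $W$.*

*(i) If $w_{r+1}\le(1-\delta)\tau$, then $Z_k\le C^m(\rho_m+\rho_{m-r})Z_{k-1}$ for $r<k<H$, and*
$$\mathrm{pr}(H^*>r\mid W)\le\alpha C^m(\rho_m+\rho_{m-r}).$$

*(ii) If $r\ge1$, $w_r\ge(1+\delta)\tau$, $\theta_\infty\le1$ and $H\ge Cm\log(H/\theta_\infty)$, then $\mathrm{pr}(H^*<r\mid W)\le e^{-cH}$.*

Since $\rho_d\le(Cd\theta_\infty)^{d/2}$ and $m\le(r+1)(m-r)$, the bound in (i) vanishes whenever $m\theta_\infty\to0$. In that case $H^*$ counts the eigenvalues of $W$ above $\tau$, however unequal they are.

Theorem 1 is a matrix form of condensation. A large sum of heavy-tailed scalars is typically produced by one term (Armendáriz and Loulakis, 2011), or by a few terms in truncated and multivariate settings (Kerriou and Mörters, 2022; Gantert et al., 2026). Here the summands have rank one, and the number of large terms is the rank of the part of $W$ above $\tau$.

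## 3. Conservative truncation in Gaussian factor models

### 3.1. Model formulation and asymptotic regimes

The model of Legramanti et al. (2020) is $y_i=\Lambda\eta_i+\epsilon_i\in\mathbb R^p$ for $i=1,\dots,n$, with $\eta_i\sim N_H(0,I)$ and $\epsilon_i\sim N_p(0,\Sigma)$. The diagonal entries $\sigma_j^2$ of the diagonal matrix $\Sigma$ are independent $\mathrm{InvGa}(a_\sigma,b_\sigma)$, with $a_\sigma,b_\sigma$ fixed. The loadings are $(\lambda_{jh}\mid\theta_h)\sim N(0,\theta_h)$, with prior (1).

We apply this model to an arbitrary standardized $n\times p$ array $y$, so that $\sum_iy_{ij}^2=n$ for each $j$. The array need not come from the model. Put $m=\min(n,p)$ and $N=\max(n,p)$.

If $p\le n$, let $x_1,\dots,x_N$ be the rows of $y$, and set $F=\Lambda$ and $\Psi_i=\Sigma$. If $n<p$, let $x_1,\dots,x_N$ be the columns of $y$, and set $F=(\eta_{ih}\theta_h^{1/2})$ and $\Psi_i=\sigma_i^2I$. In both cases $F$ is distributed as in §2. Integrating out the other Gaussian array gives
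$$(x_i\mid W,\Sigma)\sim N_m(0,W+\Psi_i)\quad\text{independently for }i=1,\dots,N,\tag{3}$$
and $H^*$ is independent of $y$ given $W$.

Let $S=N^{-1}\sum_ix_ix_i^{\rm T}$ have eigenvalues $s_1\ge\dots\ge s_m$, and put $s_0=\infty$. Then $\mathrm{tr}\,S=m$, and $s_j/m$ is the fraction of variance explained by the $j$th principal component. We consider sequences of problems of two kinds.

**Condition 1** (wide data). *$p\to\infty$, $n<p$ and $n^2\log p=o(H)$. The sample size may be fixed or growing.*

**Condition 2** (tall data). *$p$ is fixed, $n\to\infty$, $\log n=o(H)$, and the sample correlation matrix $S$ converges to a positive definite matrix $R$.*

Let $\ell(W)$ be the likelihood (3) integrated over the prior of $\Sigma$. Define
$$J(x)=(x-1-\log x)\,1(x<1),\qquad\mathcal J(W)=\sum_jJ(w_j/\tau),\qquad\Phi(W)=\tfrac12H\mathcal J(W)-\log\ell(W).$$
Lemma 1 shows that the prior acts as a penalty on eigenvalues below $\tau$ and leaves larger ones essentially free.

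**Lemma 1.** *Suppose that $N\to\infty$, $m^2\log N=o(H)$, $H=O(N)$, $\tau\ge1/2$, and that $\theta_\infty$ and $\rho_m$ are bounded. Call $W\succ0$ a near-minimizer if*
$$\Phi(W)\le\Phi(W')+C_0m^2\log(N+\|W\|+\|W'\|)\quad\text{for all }W'\succ0,\tag{4}$$
*where $\|\cdot\|$ is the operator norm. For a sufficiently large constant $C_0$, the posterior probability that $W$ is within distance $N^{-3}$ of a near-minimizer tends to one.*

### 3.2. Eigenvalue counting under a vanishing spike

**Theorem 2.** *Let $H=O(N)$ and $m\theta_\infty\to0$. Assume either Condition 1 with $\tau/\log^2(n+1)\to\infty$, or Condition 2 with $\tau\to\tau_0\in[1,\infty)$. Suppose that, for a fixed integer $r\ge0$ and a fixed $\delta\in(0,1)$,*
$$s_r\ge(1+\delta)H\theta_\infty,\qquad s_{r+1}\le(1-\delta)H\theta_\infty .$$
*Then $\mathrm{pr}(H^*=r\mid y)\to1$.*

The threshold does not involve $\alpha$, the slab or the prior on $\Sigma$. For tall data with $\theta_\infty=1/H$, the posterior selects the number of correlation eigenvalues greater than one, provided that one is not an eigenvalue of $R$. The rule of Guttman (1954) and Kaiser (1960) is therefore a limit of this Bayesian procedure. The inactive columns play the role of the minor factors of Tucker et al. (1969).

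For tall data the theorem needs $H$ much larger than $p$. For wide data the effect occurs within the recommended range $H\le p+1$.

**Corollary 1.** *Let $y$ be obtained by standardizing $n\to\infty$ independent Gaussian vectors with a common distribution. Suppose that the $j$th eigenvalue of their correlation matrix, divided by $p$, tends to $\beta_j$, where $\beta_1>\dots>\beta_{H_0}>\beta_{H_0+1}=0$. Let $p\theta_\infty\ge2n$ and $n\theta_\infty\log p\to0$. Fix $\gamma\in(0,2]$ different from every $\beta_j$, and set $H=\lfloor\gamma n/\theta_\infty\rfloor\le p$. Then, in probability,*
$$\mathrm{pr}\big[H^*=\#\{j:\beta_j>\gamma\}\mid y\big]\to1 .$$

Thus, with the data and all other hyper-parameters held fixed, each of the answers $0,1,\dots,H_0$ receives posterior probability tending to one under some truncation $H\le p$. This happens even though every true factor explains a positive fraction of the total variance.

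### 3.3. Poisson limits under a fixed spike

With a fixed spike, $\tau$ eventually exceeds every $s_j$. The posterior does not then concentrate at zero, because the slab has positive density near the origin and can take over redundant columns.

**Theorem 3.** *Let $m$ and $\theta_\infty$ be fixed, and suppose that $H\to\infty$ and $\min(1,N/H)\to\kappa\in[0,1]$. If $\kappa>0$, assume Condition 1 or Condition 2. Then the posterior of $H^*$ converges in total variation to the Poisson law with mean*
$$\alpha\int(1-\kappa+\kappa\vartheta/\theta_\infty)^{-m/2}\,P_0(d\vartheta).\tag{5}$$

The limit does not depend on the observed values. If the data are fixed and $H\to\infty$, then $\kappa=0$ and the posterior returns to the $\mathrm{Poisson}(\alpha)$ prior. If $n$ is fixed, $p\to\infty$ and $H=p+1$, then $\kappa=1$ and the mean is $\alpha\rho_n$. In this second case the sequence of arrays is arbitrary, so the convergence is uniform over all standardized data sets.

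## 4. Implications for the default specification

Legramanti et al. (2020) use $\alpha=5$, $a=b=2$ and $\theta_\infty=0.05$. Then $\alpha\rho_n=5\,\Gamma(2+n/2)\,40^{-n/2}$, which is evaluated in Table 1. At $n=100$ the limit reports no factors. At $n=200$ it reports about three, with plausible-looking uncertainty, for every data set.

*Table 1. Mean of the limiting posterior of $H^*$ for $H=p+1$ and $p\to\infty$*

| $n$ | 20 | 100 | 190 | 200 | 210 |
|---|---|---|---|---|---|
| $\alpha\rho_n$ | $1.9\times10^{-8}$ | $6.1\times10^{-14}$ | 0.032 | 2.9 | 348 |

These values are limits, not simulation results, and the convergence is not claimed to be uniform in $n$. They do not contradict the accurate recovery reported by Legramanti et al. (2020), whose simulations have $p\le n=100$ and whose sampler lowers $H$ during the run. They do show that lowering $H$ can change the inferential target as well as the cost.

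Theorem 2 also gives a calibration. To retain the components that explain more than a fraction $\gamma$ of the variance, one can set $\theta_\infty=\gamma\min(n,p)/H$. Within the range of the theorem, the answer then no longer depends on $H$.

Our results do not cover the adaptive sampler, growing $r$, eigenvalues at the threshold, or wide data with $H=O(n^2\log p)$. When $\tau$ is of order $n$, the last restriction costs only a logarithm, since $n\theta_\infty\to0$ already means $n^2=o(H)$.

## Appendix

We write $\theta=\theta_\infty$. The positive constants $c,C$ may change from line to line. The symbols $\preceq$, $\|\cdot\|_{\rm F}$ and $A_+$ denote the positive semi-definite order, the Frobenius norm and the positive part of a symmetric matrix.

**Proof of Proposition 1.** Without truncation, the points $\mu_h=\prod_{l\le h}(1-v_l)$ form a Poisson process on $(0,1)$ with intensity $\alpha\,d\mu/\mu$, because the variables $-\log(1-v_l)$ are exponential with rate $\alpha$. The points with $c_h=1$ have intensity $\alpha\,d\mu$, so their number is $\mathrm{Poisson}(\alpha)$. Truncation keeps $H^*=\sum_{h<H}c_h$, and $\sum_{h\ge H}E(c_h)=\alpha\{\alpha/(1+\alpha)\}^{H-1}$. This proves the first two claims.

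An active point added at $\mu$ is among the $H-1$ largest points exactly when $\mu>\mu_{H-1}$. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) therefore gives
$$kq_k=\alpha E\Big\{(1-\mu_{H-1})\,1\Big(\sum_{h\le H-2}c_h=k-1\Big)\Big\}=\alpha\,\mathrm{pr}(H^*=k-1,\ c_{H-1}=0)\le\alpha q_{k-1}.\qquad\square$$

**Proof of Theorem 1.** Take $W=\mathrm{diag}(w_1,\dots,w_m)$. Let $Q_k$ be the law of $F=W^{1/2}U$ reweighted by $\prod_{h\le k}\psi(\|f_h\|^2)/Z_k$. For $k+m\le H$, the matrix $U_k$ of the first $k$ columns of $U$ has density proportional to
$$\det(I-U_k^{\rm T}U_k)^{\nu/2}\,1(U_k^{\rm T}U_k\prec I),\qquad\nu=H-k-m-1;\tag{6}$$
see Eaton (1989, Ch. 7).

*(i) Step 1: any $r+1$ active columns are nearly linearly dependent.* Let $k>r$. Let $G$ consist of the first $k$ columns of $F$, and let $G_2$ consist of the last $m-r$ rows of $G$. We claim that
$$E_{Q_k}\|G_2\|_{\rm F}^2\le4km\theta/\delta.\tag{7}$$
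For $k>\delta H/4$ this follows from $\|G_2\|_{\rm F}^2\le\sum_{j>r}w_j\le m\tau$.

For $k\le\delta H/4$ we have $\nu\ge(1-\delta/2)H$. Under $Q_k$, the density of $G$ on its support is proportional to
$$\det(I-G^{\rm T}W^{-1}G)^{\nu/2}\,e^{\|G\|_{\rm F}^2/(2\theta)}\prod_{h\le k}g_1(f_h).$$
Fix the first $r$ rows and the direction of $G_2$, and vary $x=\|G_2\|_{\rm F}^2$. Each factor $g_1(f_h)$ is non-increasing in $x$, and the matrix inside the determinant is at most $I$. The logarithmic derivative of the display is therefore at most
$$-\frac{\nu}{2w_{r+1}}+\frac1{2\theta}\le-\frac\delta{4\theta}.$$
By likelihood ratio ordering, $x$ is stochastically smaller than a gamma variable with shape $k(m-r)/2$ and rate $\delta/(4\theta)$. This proves (7).

Let $A=(f_1,\dots,f_{r+1})$ and $t=8(r+1)m\theta/\delta$. Let $\mathcal E$ be the event that the smallest eigenvalue of $A^{\rm T}A$ is at most $t$. The first $r$ rows of $A$ have a common unit null vector, so this eigenvalue is at most the squared Frobenius norm of the remaining rows. Exchangeability of the first $k$ columns, (7) and Markov's inequality give $Q_k(\mathcal E)\ge1/2$.

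*Step 2: on $\mathcal E$, one of these columns can be moved to the spike.* Let $O=(o_1,\dots,o_{r+1})$ be a uniform orthogonal matrix. We claim that, on $\mathcal E$,
$$E_O\prod_{h\le r+1}g_1(Ao_h)\le C^m(\rho_m+\rho_{m-r})\,E_O\Big\{g_0(Ao_{r+1})\prod_{h\le r}g_1(Ao_h)\Big\}.\tag{8}$$
For $r=0$ this follows from $\psi(x)\le\rho_me^{x/(2\theta)}$.

For $r\ge1$, we may take $A^{\rm T}A=\mathrm{diag}(d_1,\dots,d_{r+1})$ in decreasing order. Put $d=(d_1,\dots,d_r)$ and $B=\mathrm{diag}(d)$, and write $o_{r+1}=(z,\zeta)$ with $z\in\mathbb R^r$. Given $o_{r+1}$, the mean of $\prod_{h\le r}g_1(Ao_h)$ is a function $\chi(d')$ of the ordered eigenvalues $d'$ of the form $A^{\rm T}A$ restricted to $o_{r+1}^\perp$. Since $g_1(f)\propto(2b+\|f\|^2)^{-a-m/2}$, the function $\chi$ is non-increasing in each argument, and $\chi(sd)\le s^{-r(a+m/2)}\chi(d)$ for $0<s\le1$.

Interlacing gives $d'_j\le d_j$. The projection of $o_{r+1}^\perp$ onto the first $r$ coordinates has smallest singular value $|\zeta|$, so also $d'_j\ge\zeta^2d_j$. Hence
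$$\chi(d)\le\chi(d')\le|\zeta|^{-r(2a+m)}\chi(d).$$
Furthermore, $z$ has density $c_r/|\zeta|$ on the unit ball, for a constant $c_r$, and $z^{\rm T}Bz\le\|Ao_{r+1}\|^2\le z^{\rm T}Bz+t$.

Define $K(\vartheta)=\int_{\|z\|\le1}e^{-z^{\rm T}Bz/(2\vartheta)}dz$. The expectation on the right of (8) is at least
$$c_r\chi(d)\,e^{-t/(2\theta)}(2\pi\theta)^{-m/2}K(\theta).$$
Some entry of the last row of $O$ has square at least $1/(r+1)$. By symmetry among the columns, the left side of (8) is at most $r+1$ times its restriction to $\{\zeta^2\ge1/(r+1)\}$. It is thus at most
$$(r+1)^{3/2+r(a+m/2)}\,c_r\chi(d)\int(2\pi\vartheta)^{-m/2}K(\vartheta)\,P_0(d\vartheta).$$
Rescaling $z$ shows that $K(\vartheta)\le\max(1,\vartheta/\theta)^{r/2}K(\theta)$. Since $t/\theta\le Cm$, this proves (8).

*Step 3.* The law of $W^{1/2}U$, the event $\mathcal E$ and the product $\prod_{h\le r+1}g_0(f_h)$ are all invariant under $A\mapsto AO$. Steps 1 and 2 therefore give
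$$Z_k\le2E\Big\{1(\mathcal E)\prod_{h\le k}\psi(\|f_h\|^2)\Big\}\le2C^m(\rho_m+\rho_{m-r})Z_{k-1}.$$
Multiplying by $q_k\le\alpha q_{k-1}$ and summing over $k>r$ completes (i).

*(ii)* Let $1\le k\le r$. We have $Z_k/Z_{k-1}=E_{Q_{k-1}}\psi(\|f_k\|^2)$. Condition on $f_1,\dots,f_{k-1}$ and put $V=W-\sum_{h<k}f_hf_h^{\rm T}$. By Weyl's inequality, $\|V\|=x\tau$ with $x\ge1+\delta$.

The remaining columns are distributed as $V^{1/2}U'$, with $U'$ uniform of size $m\times(H-k+1)$. Hence $x\tau\xi\le\|f_k\|^2\le x\tau$, where $\xi\sim\mathrm{Beta}\{1/2,(H-k)/2\}$. Integrating the beta density gives $\mathrm{pr}(\xi\ge s)\ge H^{-1}(1-s)^{H/2}$.

Take $s=\delta/(1+\delta)$. The logarithm of the conditional mean of $\psi(\|f_k\|^2)$ is then at least
$$\tfrac12H\{xs-\log(1+\delta)\}-Cm\log(xH/\theta)\ge x\{cH-Cm\log(H/\theta)\}.$$
Here we used $\rho_m\ge(c\theta)^{m/2}$ and $\delta>\log(1+\delta)$. Thus $Z_k\ge e^{cH}Z_{k-1}$, and $\mathrm{pr}(H^*<r\mid W)\le e^{-cH}/q_r$. By Proposition 1, $q_r$ is bounded away from zero for large $H$. $\square$

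From now on, $\langle\cdot\rangle$ denotes expectation over $\Sigma$ given $(W,y)$, and $\Omega_i=W+\Psi_i$. Jensen's inequality gives
$$\log\frac{\ell(W')}{\ell(W)}\ge\sum_i\Big\langle\log\frac{N_m(x_i;0,W'+\Psi_i)}{N_m(x_i;0,\Omega_i)}\Big\rangle.\tag{9}$$
Write each $x_i$ as a $N_m(0,W)$ signal plus noise. Given the signals, $\sigma_j^{-2}$ is gamma with shape $a_\sigma+n/2$ and rate at least $b_\sigma$. Therefore
$$\langle\sigma_j^{-2}\rangle\le Cn.\tag{10}$$

**Proof of Lemma 1.** Put $\varepsilon=N^{-3}$. If $W\preceq W'\preceq W+\varepsilon I$, then (9) and (10) give
$$\log\{\ell(W')/\ell(W)\}\ge-\tfrac12\varepsilon\sum_i\langle\mathrm{tr}\,\Omega_i^{-1}\rangle\ge-C.\tag{11}$$
We next prove two prior bounds, valid for every $W_0\succ0$:
$$\mathrm{pr}(W\preceq W_0)\le e^{\alpha\rho_m-H\mathcal J(W_0)/2},\tag{12}$$
$$\mathrm{pr}(W_0\preceq W\preceq W_0+\varepsilon I)\ge(N+\|W_0\|)^{-Cm^2}e^{-H\mathcal J(W_0)/2}.\tag{13}$$

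For $K\succeq0$, an inactive column has $Ee^{-f^{\rm T}Kf/2}=\det(I+\theta K)^{-1/2}$. For an active column, this mean is larger by a factor of at most $\int\max(1,\theta/\vartheta)^{m/2}P_0(d\vartheta)\le1+\rho_m$. Proposition 1 then gives
$$Ee^{-\mathrm{tr}(KW)/2}\le e^{\alpha\rho_m}\det(I+\theta K)^{-H/2}.$$
Markov's inequality with $K=(HW_0^{-1}-\theta^{-1}I)_+$ yields (12).

For (13), set $B_0=(W_0-\tau I)_+$ and $V_0=W_0-B_0$. Restrict to $H^*=m$, which has probability at least $N^{-Cm}$ by Proposition 1. Then $W=GG^{\rm T}+V$, where $G$ has $m$ independent active columns and $V$ is an independent Wishart matrix with $H-m$ degrees of freedom and scale $\theta I$. It suffices that
$$\|GG^{\rm T}-B_0\|\le\varepsilon/4,\qquad\|V-V_0-\varepsilon I/2\|\le\varepsilon/4 .$$
The first event contains a cube of side $(N+\|W_0\|)^{-C}$ around $G=B_0^{1/2}$. On this cube the density of $G$ is at least $(N+\|W_0\|)^{-Cm^2}$.

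The second event has volume at least $N^{-Cm^2}$. On it, $V\succeq V_0$ and the eigenvalues $\tau\xi_j$ of $V$ lie in $[\varepsilon/4,\tau+\varepsilon]$. By Stirling's formula, the log-density of $V$ there is
$$-\tfrac12H\sum_j(\xi_j-1-\log\xi_j)+O(m^2\log N)\ge-\tfrac12H\mathcal J(W_0)-Cm^2\log N .$$
This proves (13).

By (11) and (13), the marginal likelihood is at least
$$M=\sup_{W'\succ0}e^{-\Phi(W')}(N+\|W'\|)^{-Cm^2}.$$
Round the entries of $W+\varepsilon I/2$ to the nearest multiples of $\varepsilon/(2m)$. The result $W^+$ satisfies $W\preceq W^+\preceq W+\varepsilon I$. By (11) and (12), each grid value $W_0$ has $\mathrm{pr}(W^+=W_0\mid y)\le Ce^{-\Phi(W_0)}/M$.

If $W_0$ violates (4) and $C_0$ is large, this probability is at most $C(N+\|W_0\|)^{-8m^2}$. For $t\ge N$, at most $t^{6m^2}$ grid values have norm below $t$. Summing over dyadic ranges of the norm shows that the violating values have total posterior probability $o(1)$. $\square$

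The next two lemmas concern an arbitrary sequence $W$ of near-minimizers, under the assumptions of Lemma 1.

**Lemma 2.** *Under Condition 1 with $\tau\to\infty$, eventually $\|W\|\le N^4$ and, for all $i$ and $t\ge9\tau^{1/2}$,*
$$\langle1(\sigma_i^2>t)\rangle\le C\Big(\frac{\tau^{1/2}}t\Big)^{a_\sigma}\exp\Big\{-\frac{m(t-9\tau^{1/2})}{8(2\tau+t)}\Big\}.\tag{14}$$

**Proof.** Put $\bar w=\max(\tau,w_{\lceil m/2\rceil})$, $t_0=3\bar w^{1/2}$ and $L_i(t)=N_m(x_i;0,W+tI)$. At least $m/2$ eigenvalues of $W$ are at most $\bar w$, and $\|x_i\|^2=m$. Hence, for $t\ge t_0$,
$$(\log L_i)'(t)\le-\frac m{4(\bar w+t)}+\frac m{2t^2}\le-\frac m{8(\bar w+t)}.$$
Comparing the conditional masses of $(t,\infty)$ and $(t_0,2t_0)$ gives
$$\langle1(\sigma_i^2>t)\rangle\le C(t_0/t)^{a_\sigma}\{(\bar w+2t_0)/(\bar w+t)\}^{m/8}\qquad(t\ge2t_0).\tag{15}$$

Let $W'$ be obtained by changing one eigenvalue of $W$, with unit eigenvector $v$, from $w$ to $w'$. By (9),
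$$\frac2N\log\frac{\ell(W')}{\ell(W)}\ge\log\frac w{w'}-\max_i\big\langle\log(1+\sigma_i^2/w')\big\rangle-\frac{v^{\rm T}Sv}{w'}.\tag{16}$$
By (15), the middle term is bounded when $t_0/w'$ is bounded, and it vanishes when $t_0/w'\to0$.

If $w_1>N^4$, replacing $w_1$ by $w_1^{1/2}$ leaves $\mathcal J$ unchanged and lowers $\Phi$ by at least $cN\log w_1$. This contradicts (4), so $\|W\|\le N^4$. In particular, the error term in (4) is $o(N)$ for every $W'$ with $\|W'\|\le N^5$.

Suppose that $\bar w>2\tau$. Since $\mathrm{tr}\,S=m$, one of the first $\lceil m/2\rceil$ eigenvectors has $v^{\rm T}Sv\le2$. Halving its eigenvalue leaves $\mathcal J$ unchanged and lowers $\Phi$ by at least $N\{\log2-o(1)\}/2$, again a contradiction. Thus $\bar w\le2\tau$, and (15) gives (14). $\square$

**Lemma 3.** *Under Condition 2, let $\Delta(\Omega)=\mathrm{tr}(\Omega^{-1}S)-\log\det(\Omega^{-1}S)-p$. There is a diagonal $\tilde\Sigma\succeq0$ such that $\Omega=W+\tilde\Sigma$ satisfies $\|\Omega\|\le(2+\tau)^C$ and*
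$$\mathcal J(W)+(N/H)\Delta(\Omega)\le\mathcal J(W')+(N/H)\Delta(W')+o(1)\tag{17}$$
*for every sequence with $cI\preceq W'\preceq N^CI$. If also $\Omega\succeq cI$, then*
$$\mathrm{tr}\{(\Omega^{-1}-\tau^{-1}I)_+\tilde\Sigma\}\to0.\tag{18}$$

**Proof.** Normalize the Gaussian likelihood to be $e^{-N\Delta/2}$. Let $\tilde\Sigma$ minimize $\Delta(W+\cdot)$ over non-negative diagonal matrices. Then $\ell(W)\le e^{-N\Delta(\Omega)/2}$.

Fix a small $s>0$. Restricting every $\sigma_j^2$ to $[s,s+1/N]$ gives $\ell(W'-sI)\ge c_sN^{-p}e^{-N\Delta(W')/2}$, with $c_s>0$. Also $\mathcal J(W'-sI)\le\mathcal J(W')+Cs$. Apply (4) to $W'-sI$, and let $s$ tend to zero sufficiently slowly. This gives (17) with error $o(1)\log(2+\|W\|)$.

Now take $W'=S$. Since $\mathcal J(S)\le C\log(2+\tau)$, $N/H\ge c$ and $\Delta(\Omega)\ge\log\|\Omega\|-C$, we obtain $\|\Omega\|\le(2+\tau)^C$. The error term in (4) is therefore $O(\log N)=o(H)$, which proves (17).

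Finally, $\mathcal J$ is convex with gradient $-(\Omega^{-1}-\tau^{-1}I)_+$ at $\Omega$. The trace in (18) is thus at most $\mathcal J(W)-\mathcal J(\Omega)$, which is $o(1)$ by (17) with $W'=\Omega$. $\square$

**Proof of Theorem 2.** Eventually $s_r>1$, so $\mathrm{tr}\,S=m$ forces $r<m$. The assumptions of Lemma 1 hold, and $m\log(H/\theta)=o(H)$. By Theorem 1 and Lemma 1, it suffices to show that every sequence of near-minimizers satisfies
$$\liminf w_r/\tau>1>\limsup w_{r+1}/\tau,\tag{19}$$
where the first inequality is omitted if $r=0$. As the sequence is arbitrary, the gap is then uniform over near-minimizers.

*Wide data.* For $W'=W+\gamma zz^{\rm T}\succ0$, inequality (9) reads
$$\frac2N\log\frac{\ell(W')}{\ell(W)}\ge\frac1N\sum_i\Big\langle\frac{\gamma(z^{\rm T}\Omega_i^{-1}x_i)^2}{1+\gamma z^{\rm T}\Omega_i^{-1}z}-\log(1+\gamma z^{\rm T}\Omega_i^{-1}z)\Big\rangle.\tag{20}$$
If $\gamma>0$, then $\mathcal J(W')\le\mathcal J(W)$. By (4) and Lemma 2, the right side of (20) is then at most $o(1)$, uniformly over $\|W'\|\le N^5$.

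We first show that the residuals $e_i=\sigma_i^2\Omega_i^{-1}x_i$ are negligible. Choose $t_1$ with $t_1/\tau^{1/2}\to\infty$ and $t_1\log(n\tau)=o(\tau)$. This is possible because $\tau/\log^2(n+1)\to\infty$.

Apply (20) with $\gamma=\tau$ and a unit vector $z=v$. Since $v^{\rm T}\Omega_i^{-1}v\le\sigma_i^{-2}$, the first term is at least $\tau(v^{\rm T}e_i)^2/\{\sigma_i^2(\sigma_i^2+\tau)\}$. Bounding the second term with (10) gives
$$\frac1N\sum_i\big\langle(v^{\rm T}e_i)^2\,1(\sigma_i^2\le t_1)\big\rangle\le2t_1\{\log(1+Cn\tau)+o(1)\}=o(\tau).$$
As $\|e_i\|^2\le m$, (14) bounds the contribution of $\{\sigma_i^2>t_1\}$ by $Cme^{-cmt_1/\tau}\le C\tau/t_1=o(\tau)$.

Define $T=N^{-1}\sum_i\langle(x_i-e_i)(x_i-e_i)^{\rm T}\rangle$. Minkowski's inequality gives $(v^{\rm T}Tv)^{1/2}=(v^{\rm T}Sv)^{1/2}+o(\tau^{1/2})$, uniformly over unit $v$. By the min–max principle, the $r$th eigenvalue of $T$ is eventually at least $(1+\delta/2)\tau$, and the next is at most $(1-\delta/2)\tau$.

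For a unit vector $v$, now take $z=Wv/(v^{\rm T}Wv)^{1/2}$. Since $x_i-e_i=W\Omega_i^{-1}x_i$, we have
$$zz^{\rm T}\preceq W,\qquad z^{\rm T}\Omega_i^{-1}z\le1,\qquad\frac1N\sum_i\big\langle(z^{\rm T}\Omega_i^{-1}x_i)^2\big\rangle=\frac{v^{\rm T}Tv}{v^{\rm T}Wv}.$$

Suppose that $w_r<(1+\delta/4)\tau$. Counting dimensions, some $v$ has $v^{\rm T}Tv\ge(1+\delta/5)v^{\rm T}Wv$. With $\gamma=\delta/5$, the right side of (20) is at least $\gamma-\log(1+\gamma)>0$. This is a contradiction.

Suppose instead that $w_{r+1}>(1-\varepsilon)\tau$, for a small fixed $\varepsilon>0$. The span $\mathcal V$ of the first $r+1$ eigenvectors of $W$ contains a unit $v$ with $v^{\rm T}Tv\le(1-\delta/2)\tau$. Then $z\in\mathcal V$ and $z^{\rm T}\Omega_i^{-1}z\ge w_{r+1}/(w_{r+1}+\sigma_i^2)$. By (14), the mean of this ratio tends to one uniformly in $i$. With $\gamma=-\varepsilon$, the right side of (20) is at least
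$$\varepsilon\Big\{1-o(1)-\frac{1-\delta/2}{(1-\varepsilon)^2}\Big\}\ge\varepsilon\delta/4 .$$
The matrix $W'$ agrees with $W$ on $\mathcal V^\perp$, and its eigenvalues on $\mathcal V$ are at least $(1-\varepsilon)^2\tau$. Hence $\mathcal J(W')-\mathcal J(W)\le(r+1)J\{(1-\varepsilon)^2\}\le C\varepsilon^2$. Since $H=O(N)$, a sufficiently small $\varepsilon$ gives $\Phi(W)-\Phi(W')\ge cN$. This contradicts (4), and (19) follows.

*Tall data.* By Lemma 3, $\Omega$ is bounded. By (17) with $W'=S$, so is $\mathcal J(W)$, and hence $\Omega\succeq W\succeq cI$. Pass to any subsequence along which $(\Omega,\tilde\Sigma,H/N)\to(\bar\Omega,\bar\Sigma,\gamma)$.

If $\gamma=0$, then (17) with $W'=S$ gives $\bar\Omega=R$. If $\gamma>0$, then (17) and $\mathcal J(\Omega)\le\mathcal J(W)$ show that $\bar\Omega$ minimizes $\gamma\mathcal J+\Delta$, evaluated with $(\tau,S)=(\tau_0,R)$. Setting the gradient to zero gives an identity that holds in both cases:
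$$R=\bar\Omega-\gamma\,\bar\Omega\,(I-\bar\Omega/\tau_0)_+ .$$
Thus every eigenvector of $\bar\Omega$ is an eigenvector of $R$. An eigenvalue of $\bar\Omega$ that is at least $\tau_0$ is unchanged in $R$, and an eigenvalue below $\tau_0$ remains below $\tau_0$. So $\bar\Omega$ has $r$ eigenvalues strictly above $\tau_0$, and the others are strictly below.

Suppose that the $j$th diagonal entry of $(\bar\Omega^{-1}-\tau_0^{-1}I)_+$ were zero. The $j$th coordinate vector would then lie in the span of the first $r$ eigenvectors, giving $1=R_{jj}>\tau_0\ge1$. All these entries are therefore positive, and (18) forces $\bar\Sigma=0$. Hence $W\to\bar\Omega$, which proves (19). $\square$

**Proof of Corollary 1.** Each Gaussian sample correlation has mean squared error at most $C/n$. The sample and population correlation matrices therefore differ by $O_P(pn^{-1/2})$ in Frobenius norm. By Weyl's inequality, $s_j/n\to\beta_j$ in probability for $j\le H_0+1$. Moreover, $\tau/n\to\gamma$, and $n^2\log p/H\sim n\theta\log p/\gamma\to0$. Theorem 2 applies on events whose probability tends to one. $\square$

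**Proof of Theorem 3.** *The case $\kappa>0$.* Here $H=O(N)$ and $\tau\to\infty$, so Lemma 1 applies. We claim that near-minimizers satisfy
$$W/\tau\to(1-\kappa)I.\tag{21}$$
Let $x\tau$ be an eigenvalue of $W$ for wide data, or of the matrix $\Omega$ of Lemma 3 for tall data. Replacing it by $x'\tau$, with $x'>0$ fixed, gives
$$(H/N)J(x)+\log x\le(H/N)J(x')+\log x'+o(1).\tag{22}$$
For wide data, this follows from (4), (14) and (16). For tall data it follows from (17) and $\mathcal J(\Omega)\le\mathcal J(W)$. To ensure $W'\succeq cI$ there, we also raise to $s_m$ any other eigenvalue below $s_m$, which increases neither $\mathcal J$ nor $\Delta$.

The left side of (22) has derivative $\{1-(H/N)(1-x)_+\}/x$. This is negative below $(1-N/H)_+$ and positive above it, so (22) forces $x\to1-\kappa$. This proves (21) for wide data. For tall data, use $W\preceq\Omega$ if $\kappa=1$. If $\kappa<1$, then (18) gives $\tilde\Sigma/\tau\to0$.

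Now let $W$ be any sequence satisfying (21), and fix $k$. By (6), the density of $X=H^{1/2}U_k$ converges pointwise to the standard Gaussian density and is at most $C\exp\{-\nu\|X\|_{\rm F}^2/(2H)\}$. The integrand in (2) is eventually at most $\rho_m^k\exp\{(1-\kappa/2)\|X\|_{\rm F}^2/2\}$. Dominated convergence gives $Z_k\to\varphi^k$, where
$$\varphi=E\,\psi\{(1-\kappa)\theta\chi^2_m\}=\int(1-\kappa+\kappa\vartheta/\theta)^{-m/2}P_0(d\vartheta).$$
The second equality uses $\psi(t)=\int(\theta/\vartheta)^{m/2}e^{t(1/\theta-1/\vartheta)/2}P_0(d\vartheta)$.

Theorem 1(i) with $r=0$ gives $Z_k\le C^k$. Proposition 1 gives $q_k\le\alpha^k/k!$ and $q_k\to e^{-\alpha}\alpha^k/k!$. Hence the law (2) converges in total variation to $\mathrm{Poisson}(\alpha\varphi)$. Averaging over the posterior of $W$ completes this case.

*The case $\kappa=0$.* Now $N=o(H)$. The marginal likelihood given $H^*=k$ is $M_k=E\,\ell(V_k+B_k)$, where $V_k$ collects $H-k$ inactive columns and $B_k$ collects $k$ active ones. Likewise $M_0=E\,\ell(V_k+B_k')$, where $B_k'$ collects $k$ inactive columns. Restricting to $\tau I/4\preceq W\preceq2\tau I$ and $\Sigma\preceq I$ shows that $M_0\ge\tau^{-mN/2}e^{-CN}$.

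Let $k\le H/2$. The event $\mathcal G=\{V_k\succeq\tau I/4\}$ fails with probability at most $e^{-cH}$. For any $B\succeq0$, we have $\ell(V_k+B)\le\det(V_k)^{-N/2}$. Bartlett's decomposition gives $E\det(V_k)^{-N}\le(\tau/4)^{-mN}$. By the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes $o(M_0)$ to both $M_k$ and $M_0$, uniformly in $k$.

On $\mathcal G$, comparing determinants and quadratic forms in (3) gives
$$e^{-2N\,\mathrm{tr}(B)/\tau}\le\ell(V_k+B)/\ell(V_k)\le e^{2Nm/\tau}.$$
Since $N/\tau\to0$, it follows that $M_k/M_0\to1$ for each fixed $k$. Jensen's inequality and $E\,\mathrm{tr}(B_k')=km\theta$ also give $M_k/M_0\le2^{k+1}$ for all $k\le H/2$, eventually.

For $k>H/2$, the bound $\ell\le\prod_jE(\sigma_j^{-n})$ gives $M_k/M_0\le e^{CN\log H}$, whereas $\sum_{k>H/2}q_k\le e^{-cH\log H}$. These values of $k$ are therefore negligible. The posterior is proportional to $q_kM_k$, so it converges in total variation to $\mathrm{Poisson}(\alpha)$, which is (5) at $\kappa=0$. $\square$
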